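# On the Worst-Case Convergence Rate of a Quasi-Newton Method for Sparse Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that Schubert's method with unit steps converges Q-superlinearly under a row-wise condition on the initial matrix, near a solution where the Jacobian is nonsingular and satisfies a Lipschitz condition. The rate is explicit and is governed by the singular values of the inverse Jacobian. For a class of monotone semilinear elliptic difference equations in at most three space dimensions, the starting condition and the rate are independent of the mesh. For linear systems of order $n\ge10$ with relative row-wise initial error at most $s\le1/2$, the worst error reduction in $k$ steps is $(\Theta(s)\min\{1,\sqrt{n/k}\})^k$. A tridiagonal linear system of order three shows that the R-order can be one.

## 1. Introduction

We are concerned with solving $n$ equations $F(x)=0$ in $n$ unknowns by the iteration

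$$B_kp_k=-F(x_k),\qquad x_{k+1}=x_k+p_k, \tag{1.1}$$

in which $B_k$ stands in for the Jacobian. In Broyden's method [1], $B_k$ receives a correction of rank one after each step. Schubert [12] made the correction row by row, so as to keep the known zeros of the Jacobian, and Broyden [3] established local convergence of the resulting algorithm. Lam [9] and Marwil [11] proved that the convergence is Q-superlinear; more general updates are treated in [4] and [7]. For a linear system with matrix $A$ and solution $x^*$, Lam also obtained

$$\|x_k-x^*\|\le (K/k^{1/2})^k\|x_0-x^*\|,\qquad K=\frac{\|A^{-1}\|_F\|B_0-A\|_F}{1-\|A^{-1}\|_F\|B_0-A\|_F}, \tag{1.2}$$

provided the denominator is positive. If every row of $B_0$ has an error of size $\delta$, then $\|B_0-A\|_F=\delta n^{1/2}$. Both the hypothesis and the bound therefore deteriorate on the large problems for which the algorithm is intended.

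Much more is known about the dense update. Lin, Ye and Zhang [10] proved a bound like (1.2) for nonlinear systems, with the initial matrix entering through $\|A^{-1}(B_0-A)\|_F$, where $A=F'(x^*)$. Griewank [6] related the speed of convergence in Hilbert space to the singular values of the initial error. Gay [5] proved termination within $2n$ steps on linear systems and $2n$-step quadratic convergence on nonlinear ones. The dense method, however, is unaffected when $F$ and $B_0$ are multiplied by $A^{-1}$, and Schubert's method lacks this invariance. For elliptic problems, Kelley and Sachs [8] analyzed a different, pointwise update in function space.

In this note we sharpen both of Lam's theorems, the linear and the nonlinear. We replace $\|B_0-A\|_F$ by a norm that is never larger, and that is comparable to the largest row error when the columns have boundedly many nonzeros. The condition on $B_0$ then involves only $\|A^{-1}\|_2$, and the error after $k$ steps involves only the $k$ largest singular values of $A^{-1}$. We next show that, for $n\ge10$, the resulting dependence on $n$ and $k$ is optimal up to an absolute factor per step. It also turns out that neither the bound of [10] nor Gay's theorems extend to the sparse update.

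The row identity and the use of arithmetic and geometric means in our upper bounds go back to [2], [3] and [9]. Estimates by means of eigenvalues or singular values have precedents in [6] and in Winther's analysis of conjugate gradients [13]. The new ingredients are Lemma 2.1 and the examples.

## 2. Main Results

Let $u_j$ denote the $j$th coordinate vector, and let $S_j$ be the orthogonal projection onto the coordinates in which row $j$ of the Jacobian may be nonzero. We always assume that $u_j^TB_0=u_j^TB_0S_j$ for all $j$. With $y_k=F(x_{k+1})-F(x_k)$, Schubert's update is

$$B_{k+1}=B_k+\sum_{j:\,S_jp_k\ne0}u_ju_j^T(y_k-B_kp_k)\frac{(S_jp_k)^T}{\|S_jp_k\|^2}. \tag{2.1}$$

Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. By "the algorithm" we mean (1.1) with (2.1).

Suppose $F(x^*)=0$ and $A=F'(x^*)$ is nonsingular, and put

$$E_k=B_k-A,\qquad e_k=x_k-x^*,\qquad \epsilon_k=\|e_k\|.$$

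Quotients $0/0$ are read as $0$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the singular values of $A^{-1}$, with $\alpha_i=0$ for $i>n$, and define

$$\Gamma_k=\Big(\sum_{i=1}^k\alpha_i^2\Big)^{1/2},\qquad K_k(\nu,\phi)=\min\{\nu\Gamma_k,\ \phi\alpha_1\}.$$

For $d\in R^n$ let

$$\mu(d)=\Big\|\sum_jd_j^2S_j\Big\|^{1/2}=\max_i\Big(\sum_{j:\,S_ju_i=u_i}d_j^2\Big)^{1/2}.$$

This is a norm, and

$$\sum_jd_j^2\|S_jv\|^2\le\mu(d)^2\|v\|^2\quad\text{for all }v. \tag{2.2}$$

In particular, $\|E_k\|\le\mu(d)$ whenever $\|u_j^TE_k\|\le d_j$ for all $j$. Finally, let $\delta$ be the vector with components $\delta_j=\|u_j^TE_0\|$, and set

$$\phi_0=\|\delta\|=\|E_0\|_F,\qquad \nu_0=\mu(\delta).$$

Then $\nu_0\le\phi_0$. If no column of the pattern has more than $c$ entries, then also $\nu_0\le c^{1/2}\max_j\delta_j$.

The following lemma estimates several steps together.

**LEMMA 2.1.** *Let $v_1,\dots,v_k$ have norm at most one, and let $\sum_{l=1}^k\theta_{jl}^2\le d_j^2$ for each $j$. If $w_l$ is the vector whose $j$th component is $\theta_{jl}\|S_jv_l\|$, then*

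$$\sum_{l=1}^k\|A^{-1}w_l\|^2\le K_k(\mu(d),\|d\|)^2.$$

*Proof.* Let $W$ have columns $w_1,\dots,w_k$. For $\xi\in R^k$, the Cauchy–Schwarz inequality and (2.2) give

$$\|W\xi\|^2=\sum_j\Big(\sum_l\theta_{jl}\xi_l\|S_jv_l\|\Big)^2\le\sum_l\xi_l^2\sum_jd_j^2\|S_jv_l\|^2\le\mu(d)^2\|\xi\|^2.$$

Thus the $i$th singular value of $A^{-1}W$ is at most $\alpha_i\mu(d)$. At most $k$ of these are nonzero, so $\|A^{-1}W\|_F\le\mu(d)\Gamma_k$. Also $\|A^{-1}W\|_F\le\alpha_1\|W\|_F\le\alpha_1\|d\|$. ∎

We treat linear systems first.

**THEOREM 2.1.** *Let $F(x)=A(x-x^*)$, put $\nu=\nu_0$ and $\phi=\phi_0$, and suppose $\alpha_1\nu<1$. Then every $B_k$ is nonsingular, and for every set $\mathcal I$ of $k\ge1$ indices,*

$$\Big(\sum_{l\in\mathcal I}\frac{\epsilon_{l+1}^2}{\epsilon_l^2}\Big)^{1/2}\le\frac{K_k(\nu,\phi)}{1-\alpha_1\nu}. \tag{2.3}$$

*Consequently $x_k\to x^*$ Q-superlinearly, and*

$$\epsilon_k\le\left(\frac{K_k(\nu,\phi)}{(1-\alpha_1\nu)\,k^{1/2}}\right)^k\epsilon_0. \tag{2.4}$$

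*Proof.* Put $g_{jk}=E_k^Tu_j$, $\hat p_{jk}=S_jp_k/\|S_jp_k\|$ and $\theta_{jk}=g_{jk}^T\hat p_{jk}$. Since $S_jg_{jk}=g_{jk}$,

$$u_j^TE_kp_k=\theta_{jk}\|S_jp_k\|. \tag{2.5}$$

By (2.1), $g_{j,k+1}=g_{jk}-\theta_{jk}\hat p_{jk}$, and hence $\|g_{j,k+1}\|^2=\|g_{jk}\|^2-\theta_{jk}^2$. Therefore $\|g_{jk}\|\le\delta_j$ and $\|A^{-1}E_k\|\le\alpha_1\nu<1$. The iteration is thus well defined, and $\sum_k\theta_{jk}^2\le\delta_j^2$.

Let $q_l=\|A^{-1}E_lp_l\|/\|p_l\|$, so that $q_l\le\alpha_1\nu$. By (2.5) and Lemma 2.1, $\sum_{l\in\mathcal I}q_l^2\le K_k(\nu,\phi)^2$. From (1.1) we have $e_{l+1}=-A^{-1}E_lp_l$, whence $\epsilon_{l+1}\le q_l(\epsilon_l+\epsilon_{l+1})$ and

$$\epsilon_{l+1}\le q_l\epsilon_l/(1-\alpha_1\nu).$$

This proves (2.3). As $K_k\le\phi\alpha_1$ for all $k$, the quotients $\epsilon_{l+1}/\epsilon_l$ tend to zero. The inequality of arithmetic and geometric means, with $\mathcal I=\{0,\dots,k-1\}$, gives (2.4). ∎

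Both $K_k(\nu_0,\phi_0)$ and $\alpha_1\nu_0$ are at most $\|A^{-1}\|_F\phi_0$, so Theorem 2.1 contains (1.2). The constant $1$ in the hypothesis cannot be increased: for $A=I$ with the diagonal pattern, the singular matrix $B_0=0$ has $\alpha_1\nu_0=1$.

For nonlinear systems we make the following assumptions.

(a) $F$ is differentiable on an open convex set $D\subset R^n$, and $u_j^TF'(x)=u_j^TF'(x)S_j$ there for all $j$.

(b) The point $x^*\in D$ is a zero of $F$, and $A=F'(x^*)$ is nonsingular.

(c) There is a nonnegative vector $L=(L_1,\dots,L_n)^T$ such that

$$\|u_j^T[F'(x)-A]\|\le L_j\|A(x-x^*)\|\qquad(x\in D,\ 1\le j\le n).$$

These are the assumptions of [9]. Only the way of recording the Lipschitz constant differs.

Given $\nu\ge0$ with $\beta=\alpha_1\nu<1$, put $b_0=1$ and

$$b_k=\left(\frac{\nu\Gamma_k}{(1-\beta)k^{1/2}}\right)^k,\qquad R=\Big(1+\frac{\beta^2}{(1-\beta)^2}\sum_{k=0}^\infty b_k^2\Big)^{1/2}.$$

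The number $R$ is finite because $\Gamma_k\le\Gamma_n$. If $\beta\le1/3$, then $b_k\le2^{-k}$, and so $3R\le4$ whatever $n$ and $A$ may be.

**THEOREM 2.2.** *Let* (a), (b), (c) *hold and put $\rho_0=\|Ae_0\|$. Suppose $\nu$ satisfies $\alpha_1\nu<1$ and*

$$\nu_0+3R\rho_0\,\mu(L)\le\nu, \tag{2.6}$$

*and that $D$ contains every $x$ with $\|A(x-x^*)\|\le R\rho_0$. Then the algorithm is well defined and converges Q-superlinearly to $x^*$. Moreover,* (2.3) *and* (2.4) *hold with this $\nu$ and with $\phi=\phi_0+3R\rho_0\|L\|$.*

In particular, every $B_0$ with $\alpha_1\nu_0<1$ is admissible once $x_0$ is close enough to $x^*$.

*Proof.* Put $\rho_l=\|Ae_l\|$, $d=\delta+2R\rho_0L$ and $d'=R\rho_0L$. Then

$$\mu(d)+\mu(d')\le\nu,\qquad \|d\|+\|d'\|\le\phi. \tag{2.7}$$

Suppose inductively that $x_0,\dots,x_k$ are defined and that

$$\rho_{l+1}\le\beta b_l\rho_0/(1-\beta)\qquad(0\le l<k). \tag{2.8}$$

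Then $\sum_{l\le k}\rho_l^2\le R^2\rho_0^2$, so these points lie in $D$. The mean value theorem, applied to each component of $F$, together with (a) and (c), gives

$$u_j^T(y_l-Ap_l)=\eta_{jl}\|S_jp_l\|,\qquad |\eta_{jl}|\le L_j\max\{\rho_l,\rho_{l+1}\}\qquad(l<k),$$

$$u_j^T(F(x_l)-Ae_l)=\theta'_{jl}\|S_je_l\|,\qquad |\theta'_{jl}|\le L_j\rho_l\qquad(l\le k). \tag{2.9}$$

Define $g_{jl}$, $\hat p_{jl}$, $\theta_{jl}$ and $q_l$ as before. Now $g_{j,l+1}=g_{jl}+(\eta_{jl}-\theta_{jl})\hat p_{jl}$, so that

$$\|g_{j,l+1}\|^2=\|g_{jl}\|^2-\theta_{jl}^2+\eta_{jl}^2.$$

Summation yields

$$\|g_{jk}\|^2+\sum_{l<k}\theta_{jl}^2\le\delta_j^2+2L_j^2R^2\rho_0^2\le d_j^2.$$

Hence $\|A^{-1}E_k\|\le\alpha_1\mu(d)\le\beta$, and $x_{k+1}$ is defined. Since $|\theta_{jk}|\le\|g_{jk}\|$, we have

$$\sum_{l\le k}\theta_{jl}^2\le d_j^2,\qquad \sum_{l\le k}(\theta'_{jl})^2\le (d'_j)^2.$$

Let $q_l'=\|A^{-1}(F(x_l)-Ae_l)\|/\epsilon_l$. Apply Lemma 2.1 once to (2.5) and once to (2.9). By the triangle inequality and (2.7), every nonempty $\mathcal I\subset\{0,\dots,k\}$ satisfies

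$$\Big(\sum_{l\in\mathcal I}(q_l+q_l')^2\Big)^{1/2}\le K_{|\mathcal I|}(\mu(d),\|d\|)+K_{|\mathcal I|}(\mu(d'),\|d'\|)\le K_{|\mathcal I|}(\nu,\phi).$$

In particular $q_l+q'_l\le\beta$. By (1.1),

$$Ae_{l+1}=-E_lp_l-(F(x_l)-Ae_l). \tag{2.10}$$

Thus $\epsilon_{l+1}\le q_l(\epsilon_l+\epsilon_{l+1})+q'_l\epsilon_l$, and so $\epsilon_{l+1}\le(q_l+q'_l)\epsilon_l/(1-\beta)$ for $l\le k$. This proves (2.3) for these sets $\mathcal I$. It also shows that $\epsilon_k\le b_k\epsilon_0$ and $\epsilon_k+\epsilon_{k+1}\le\epsilon_k/(1-\beta)$.

Finally, (2.2), (2.9), (2.10) and $\epsilon_0\le\alpha_1\rho_0$ give

$$\rho_{k+1}\le\mu(d)\|p_k\|+\mu(d')\epsilon_k\le\nu(\epsilon_k+\epsilon_{k+1})\le\frac{\beta b_k\rho_0}{1-\beta}.$$

This is (2.8) for $l=k$, and the induction is complete. The remaining assertions follow from (2.3) as in Theorem 2.1. ∎

As an application, let $T$ be the usual $(2r+1)$-point difference matrix for $-\Delta$ on the unit cube of $R^r$, with Dirichlet conditions and uniform mesh width $h$.

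**COROLLARY 2.1.** *Let $r\le3$ and $F(x)=Tx+G(x)$, where the $j$th component of $G$ is a nondecreasing function of the $j$th variable alone, whose derivative has Lipschitz constant $\ell$ on the real line. Let $F(x^*)=0$, $B_0=F'(x_0)$ and $\tau=\ell h^{r/2}\|F(x_0)\|$. There is a constant $C$, depending only on $r$, such that $C\tau\le1$ implies*

$$\sum_{k=0}^\infty(\epsilon_{k+1}/\epsilon_k)^2\le C^2\tau^2,\qquad \epsilon_k\le(C\tau/k^{1/2})^k\epsilon_0.$$

*Proof.* The eigenvalues of $T$ are $4h^{-2}\sum_i\sin^2(\pi l_ih/2)\ge4\|l\|^2$, where $l$ runs over the integer vectors with $0<l_i<1/h$. The normalized sine eigenvectors have entries of modulus at most $(2h)^{r/2}$. Put $\Gamma^2=\frac1{16}\sum\|l\|^{-4}$, summed over all positive integer vectors; this is finite for $r\le3$. Then $\|T^{-1}\|_F\le\Gamma$, and each row of $T^{-1}$ has norm at most $(2h)^{r/2}\Gamma$.

If $\Lambda$ is a nonnegative diagonal matrix, then $T$ and $T+\Lambda$ are nonsingular M-matrices, and $0\le(T+\Lambda)^{-1}\le T^{-1}$ entrywise. So both bounds hold for $(T+\Lambda)^{-1}$, and in particular for $A^{-1}$. Hence $\Gamma_k\le\Gamma$, and (c) holds with $L_j=\ell(2h)^{r/2}\Gamma$.

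Take $C=225\Gamma^2$. Since $F(x_0)=(T+\Lambda)e_0$ for some such $\Lambda$,

$$\rho_0\le\|F(x_0)\|+\ell\|e_0\|_\infty\epsilon_0\le(1+\sqrt8\,\Gamma^2\tau)\|F(x_0)\|\le2\|F(x_0)\|.$$

Each column has at most seven entries, so $\nu_0\le\rho_0\mu(L)\le15\Gamma\tau$. With $\nu=75\Gamma\tau$ we have $\alpha_1\nu\le\Gamma\nu=C\tau/3\le1/3$. Then $3R\le4$, condition (2.6) holds, and Theorem 2.2 gives the result. ∎

Here $h^{r/2}\|F(x_0)\|$ is the discrete $L^2$ norm of the residual. In contrast, $\|B_0-A\|_F$ is in general of order $h^{-r/2}$ when $x_0$ samples a fixed function.

We turn to lower bounds. If $F$ is linear and $\alpha_1\nu_0\le s\le1/2$, then $\Gamma_k\le\alpha_1\min\{k,n\}^{1/2}$ and (2.4) give

$$\epsilon_k\le\big(2s\min\{1,(n/k)^{1/2}\}\big)^k\epsilon_0. \tag{2.11}$$

For $n\ge10$, only the constant $2$ is open to improvement.

**THEOREM 2.3.** *There is an absolute constant $c_*>0$ with the following property. Let $n\ge10$, $N\ge1$ and $0<s\le1/2$. Then there are a nonsingular $n\times n$ matrix $A$ with at most five nonzeros in each row and column, a matrix $B_0$ and a point $x_0\ne0$, such that $\alpha_1\nu_0\le s$ and the algorithm, applied to $F(x)=Ax$ with the pattern of $A$, gives*

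$$\epsilon_N\ge\big(c_*s\min\{1,(n/N)^{1/2}\}\big)^N\epsilon_0.$$

*Proof.* We make the error travel around a ring of $m=\lfloor n/5\rfloor\ge2$ sites, so that each row is appreciably corrected only when the error passes it. We construct a system of order $5m$; the remaining coordinates are filled by an identity block in $A$ and $B_0$ and by zeros in $x_0$. Let $\gamma>0$ be a sufficiently small absolute constant, and put

$$\lambda=\gamma s,\qquad w=\gamma\min\{1,(m/N)^{1/2}\}.$$

All constants implied by $O(\cdot)$ are absolute and independent of $\gamma$. Site indices are taken modulo $m$, and $|j|$ is the distance from $j$ to $0$ on the ring.

*The system.* The unknowns at site $j$ are $a_{0j},a_{1j},b_j,c_{0j},c_{1j}$. For $\eta>0$, use $v_{j+1}$ as an abbreviation for $(c_{0j}-c_{1j})/\eta$, and let $A_\eta$ be the matrix of the equations

$$c_{ij}/\eta+\eta(a_{ij}+b_j)=0\qquad(i=0,1), \tag{2.12}$$

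$$5a_{0j}-2a_{0,j-1}-2a_{0,j+1}-3v_j=0,\qquad a_{1j}-a_{0j}-v_j=0,\qquad b_j-wv_{j-1}=0.$$

It has the required sparsity. Only the rows (2.12) of $E_0$ will be nonzero, and the same is then true of every $E_k$.

For $z\in R^m$, the solution of $5X_j-2X_{j-1}-2X_{j+1}=3z_j$ is

$$X_{0j}(z)=\sum_l\kappa_{|j-l|}z_l,\qquad \kappa_t=\frac{2^{-t}+2^{t-m}}{1-2^{-m}}.$$

We record that

$$2^{-t}\le\kappa_t\le\tfrac83\,2^{-t}\quad(0\le t\le m/2),\qquad \kappa_1\le\tfrac12(\kappa_0+1)\le\kappa_0. \tag{2.13}$$

Put $X_{1j}(z)=X_{0j}(z)+z_j$. Let $J(z)\in R^{5m}$ have coordinates $a_{ij}=X_{ij}(z)$, $b_j=wz_{j-1}$, $c_{ij}=0$. Then $\|z\|/\sqrt2\le\|J(z)\|=O(\|z\|)$.

In the unknowns $a,b,c/\eta$, the matrix of the system tends, as $\eta\to0$, to a block triangular matrix. Its diagonal blocks are identities and a symmetric circulant with eigenvalues in $[1,9]$. Hence $A_\eta^{-1}$ exists for small $\eta$ and tends to a matrix $H$ with $\|H\|=O(1)$. If a vector has entries $r_{ij}$ in the rows (2.12) and zeros elsewhere, $H$ maps it to $J(v)$ with $v_{j+1}=r_{0j}-r_{1j}$.

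For a linear system the algorithm reads

$$(I+A^{-1}E_k)p_k=-e_k,\qquad e_{k+1}=-A^{-1}E_kp_k, \tag{2.14}$$

after which each row of $E_k$ is projected orthogonally to the corresponding part of $p_k$. We study this recursion with $H$ in place of $A^{-1}$, and return to $\eta>0$ at the end.

*The reduced recursion.* Put $\tau_{ij}(z)=z_{j-1}/X_{ij}(z)$. We look for a solution with $e_k=J(v^k)$ and $p_k=J(z^k)$, in which row $(i,j)$ of $E_k$ has the entries

$$\lambda f^k_{ij}\,\big(-w\tau_{ij}(z^{k-1}),\ 1,\ 0\big)$$

in the columns $a_{ij},b_j,c_{ij}$. We define $e_0$ and $E_0$ by $v^0=u_0$, $z^{-1}=u_{-1}$ and $f_{ij}^0=1$, the $u_j$ now being coordinate vectors of $R^m$.

Each row of $E_0$ has norm $O(\lambda)$, and each column meets at most two of the rows (2.12). Thus $\|H\|\nu_0=O(\gamma s)$, which is less than $s$. Since projections do not increase row norms, (2.14) is uniquely solvable at every step.

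Define a linear map $M_k$ on $R^m$ by

$$(M_kz)_{j+1}=\sum_{i=0}^1(-1)^if^k_{ij}\big[z_{j-1}-\tau_{ij}(z^{k-1})X_{ij}(z)\big]. \tag{2.15}$$

Then $HE_kJ(z)=\lambda wJ(M_kz)$. The part of $p_k$ seen by row $(i,j)$ is $X_{ij}(z^k)\,(1,w\tau_{ij}(z^k),0)$. As long as no $X_{ij}(z^k)$ vanishes, the recursion is therefore solved by

$$(I+\lambda wM_k)z^k=-v^k,\qquad v^{k+1}=-\lambda wM_kz^k, \tag{2.16}$$

$$f^{k+1}_{ij}=f^k_{ij}\,\frac{1+w^2\tau_{ij}(z^k)\tau_{ij}(z^{k-1})}{1+w^2\tau_{ij}(z^k)^2}. \tag{2.17}$$

*Pulses.* Let $\|z\|_{(k)}=\max_l4^{|l-k|}|z_l|$. From (2.13) and the triangle inequality on the ring,

$$X_{ij}(z)=O(2^{-|j-k|}\|z\|_{(k)}). \tag{2.18}$$

Call $z$ a *$t$-pulse at $k$*, of height $z_k$, if $z_k\ne0$ and $\|z/z_k-u_k\|_{(k)}\le t$. Put $\zeta_j(z)=z_j/X_{0j}(z)$, so that $X_{1j}=(1+\zeta_j)X_{0j}$. If $z$ is a $\gamma$-pulse at $k$ of height one, then (2.13) and (2.18) give

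$$\begin{gathered}X_{0j}(z)=\kappa_{|j-k|}(1+O(\gamma)),\\ \zeta_k(z)=\kappa_0^{-1}+O(\gamma),\qquad \zeta_j(z)=O(\gamma)\quad(j\ne k),\\ \tau_{i,k+1}(z)=O(1),\qquad \tau_{ij}(z)=O(\gamma2^{-|j-k|})\quad(j\ne k+1).\end{gathered} \tag{2.19}$$

In particular no $X_{ij}(z)$ vanishes. The functions $\tau_{ij}$ and $\zeta_j$ do not depend on the height.

We claim that for $0\le k\le N$ the vector $v^k$ is a $\frac23\gamma$-pulse at $k$, and that $z^l$ is a $\gamma$-pulse at $l$ for $-1\le l<k$. This is true for $k=0$. Assume it for some $k<N$, and let $\chi_k$ be the height of $v^k$.

By (2.19), the factor in (2.17) at a step $l<k$ is $1+O(w^24^{-|j-l|})$. Since

$$w^2\sum_{l=0}^{N-1}4^{-|j-l|}\le2w^2(1+N/m)\le4\gamma^2,$$

we obtain $f^k_{ij}=1+O(\gamma^2)$. By (2.18) and (2.19), each bracket in (2.15) is $O(4^{-|j-k|}\|z\|_{(k)})$. Hence $\|M_kz\|_{(k)}=O(\|z\|_{(k)})$. As $\lambda w\le\gamma^2$, the first equation of (2.16) has a solution with $\|z^k+v^k\|_{(k)}=O(\gamma^2|\chi_k|)$. Thus $z^k$ is a $\gamma$-pulse at $k$, of height $-\chi_k(1+O(\gamma^2))$.

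Let $z$ and $z'$ be $z^k$ and $z^{k-1}$ scaled to height one. Replacing $f^k_{ij}$ by $1$ in (2.15), we find

$$(M_kz)_{j+1}=Q_j+O(\gamma^24^{-|j-k|}),\qquad Q_j=\frac{z'_{j-1}}{X_{0j}(z')}\,X_{0j}(z)\,\frac{\zeta_j(z)-\zeta_j(z')}{1+\zeta_j(z')}.$$

Apply (2.19) to $z$ at $k$ and to $z'$ at $k-1$, and use $z'_{k-1}=1$ and $|z'_{k-2}|\le\gamma/4$. This gives

$$Q_k=\frac{1+O(\gamma)}{\kappa_1},\qquad |Q_{k-1}|\le\frac{\gamma\kappa_1}{4\kappa_0(\kappa_0+1)}+O(\gamma^2),$$

while $Q_j=O(\gamma^24^{-|j-k|})$ for all other $j$. By (2.13), $\kappa_1^2/(\kappa_0(\kappa_0+1))\le1/2$. Therefore $M_kz$, and with it $v^{k+1}$, is a $(\frac12\gamma+O(\gamma^2))$-pulse at $k+1$. For small $\gamma$ this proves the claim. Since $\kappa_1\le4/3$, we also have $|\chi_{k+1}|\ge\frac12\lambda w|\chi_k|$.

*Conclusion.* The recursion with $H$ thus satisfies

$$\|e_N\|\ge2^{-1/2}(\lambda w/2)^N,\qquad \|e_0\|=O(1). \tag{2.20}$$

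In its first $N$ steps the matrices $I+HE_k$ are invertible, and each row (2.12) sees a nonzero part of $p_k$. Hence, with $e_0$ and $E_0$ fixed, $e_N$ depends continuously on the matrix that replaces $A^{-1}$, in a neighbourhood of $H$. Take $A=A_\eta$, $B_0=A+E_0$ and $x_0=e_0$, with $\eta$ small. Then $\alpha_1\nu_0\le s$, and (2.20) holds with $1/2$ in place of $2^{-1/2}$. As $m\ge n/10$, the theorem follows. ∎

For $n=10$ and $s\le1/20$ we have $\|A^{-1}\|_F\phi_0\le10s$, so the constant in (1.2) satisfies $K\le20s$. The power $k^{1/2}$ in Lam's bound is therefore optimal even in this fixed dimension.

Furthermore, the only nonzero columns of $HE_0$ are those of $a_{00}$ and $a_{10}$, because the two entries in each column $b_j$ of $E_0$ cancel under $H$. Thus $\|A^{-1}E_0\|_F=O(\lambda w)$ for small $\eta$. By (2.20), the bound $(C\|A^{-1}E_0\|_F/k^{1/2})^k$, which [10] gives for the dense update on linear systems, fails for the sparse update for every constant $C$.

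The matrix in Theorem 2.3 depends on $N$, and we have placed no bound on its condition number. Our last result gives a weaker lower bound that holds for all $k$ on one well-conditioned system.

**THEOREM 2.4.** *Let $F(x)=Ax$, where $A$ is the $3\times3$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. There are tridiagonal matrices $B_0$ arbitrarily close to $A$, and points $x_0\ne0$, for which the algorithm converges and $\epsilon_k\ge\exp(-Ck^2)\epsilon_0$ for some $C$ and all $k$. In particular, these iterations do not terminate and have R-order one.*

*Proof.* Let $P(t)=(1,t,t/2)^T$, so that $AP(t)=(2-t,\frac32t-1,0)^T$. We look for iterates of the form

$$x_k=\xi_kP(s_k),\qquad p_k=(\xi_{k+1}-\xi_k)P(t_k),$$

$$E_kP(t)=\lambda_k(t-t_{k-1})AP(s_{k+1})\quad\text{for all }t,$$

with the third row of $E_k$ zero. Start from $\xi_0\ne0$, $t_{-1}=1$, $s_0=1+\eta$, $s_1=1+2\eta$ and $E_0=\lambda_0AP(s_1)(-1,1,0)$. Here $\eta>0$ is small, and $\lambda_0\in(0,1)$ is any number small enough for Theorem 2.1 to apply. The iterates are then uniquely determined and converge.

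Write $d_k=t_k-t_{k-1}$ and $\sigma_k=s_{k+1}-s_k$. The equations $Ax_{k+1}=-E_kp_k$ and $p_k=x_{k+1}-x_k$ are satisfied if

$$\xi_{k+1}=\frac{\lambda_kd_k}{1+\lambda_kd_k}\,\xi_k,\qquad t_k=s_k-\lambda_kd_k\sigma_k. \tag{2.21}$$

The second of these amounts to $d_0=\eta/(1+\lambda_0\eta)$ and

$$d_{k+1}=\frac{1+\lambda_kd_k}{1+\lambda_{k+1}\sigma_{k+1}}\,\sigma_k. \tag{2.22}$$

By (2.1), $E_{k+1}P(t)$ vanishes at $t=t_k$. Its derivative in $t$ is obtained by multiplying the $j$th component of $\lambda_kAP(s_{k+1})$ by $1-d_kh_j(t_k)$, for $j=1,2$, where

$$h_1(t)=\frac{t}{1+t^2},\qquad h_2(t)=\frac{5t}{4+5t^2}.$$

When $s_{k+1}$ is near $1$ and $d_k$ is small, the result has the form $\lambda_{k+1}AP(s_{k+2})$ with $\lambda_{k+1}=\lambda_k(1+O(|d_k|))$. Taking the determinant of the first two components of the old and new vectors gives

$$\sigma_{k+1}=\frac{\lambda_k}{2\lambda_{k+1}}(2-s_{k+1})\big(\tfrac32s_{k+1}-1\big)\big(h_1(t_k)-h_2(t_k)\big)\,d_k. \tag{2.23}$$

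At $s_{k+1}=t_k=1$ and $\lambda_{k+1}=\lambda_k$, the coefficient of $d_k$ is $-1/72$. So long as the $s_l$ and $t_l$ already defined lie in a fixed small neighbourhood of $1$, and $\lambda_0/2\le\lambda_l\le2\lambda_0$, equations (2.22) and (2.23) therefore yield

$$\frac{|d_k|}{100}\le|\sigma_{k+1}|\le\frac{|d_k|}{50},\qquad \frac{|\sigma_k|}2\le|d_{k+1}|\le2|\sigma_k|.$$

The upper bounds give $\sum(|d_k|+|\sigma_k|)=O(\eta)$. By induction, these conditions persist for all $k$ when $\eta$ is small. The lower bounds and (2.21) now give $|\xi_{k+1}/\xi_k|\ge c\,200^{-k/2}$ for some $c>0$. Multiplying these inequalities proves the estimate. It follows that $\epsilon_k^{1/p^k}\to1$ for every $p>1$, so the R-order is one. ∎

---

1. C. G. BROYDEN, "A class of methods for solving nonlinear simultaneous equations," *Math. Comp.*, v. 19, 1965, pp. 577–593.

2. C. G. BROYDEN, "The convergence of single-rank quasi-Newton methods," *Math. Comp.*, v. 24, 1970, pp. 365–382.

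3. C. G. BROYDEN, "The convergence of an algorithm for solving sparse nonlinear systems," *Math. Comp.*, v. 25, 1971, pp. 285–294.

4. J. E. DENNIS & H. F. WALKER, "Convergence theorems for least-change secant update methods," *SIAM J. Numer. Anal.*, v. 18, 1981, pp. 949–987.

5. D. M. GAY, "Some convergence properties of Broyden's method," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 623–630.

6. A. GRIEWANK, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 684–705.

7. A. GRIEWANK & PH. L. TOINT, "Local convergence analysis for partitioned quasi-Newton updates," *Numer. Math.*, v. 39, 1982, pp. 429–448.

8. C. T. KELLEY & E. W. SACHS, "A quasi-Newton method for elliptic boundary value problems," *SIAM J. Numer. Anal.*, v. 24, 1987, pp. 516–531.

9. B. LAM, "On the convergence of a quasi-Newton method for sparse nonlinear systems," *Math. Comp.*, v. 32, 1978, pp. 447–451.

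10. D. LIN, H. YE & Z. ZHANG, "Explicit superlinear convergence rates of Broyden's methods in nonlinear equations," arXiv:2109.01974, 2021.

11. E. MARWIL, "Convergence results for Schubert's method for solving sparse nonlinear equations," *SIAM J. Numer. Anal.*, v. 16, 1979, pp. 588–604.

12. L. K. SCHUBERT, "Modification of a quasi-Newton method for nonlinear equations with a sparse Jacobian," *Math. Comp.*, v. 24, 1970, pp. 27–30.

13. R. WINTHER, "Some superlinear convergence results for the conjugate gradient method," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 14–17.
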